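# Product Matérn Confidence Intervals Can Have Vanishing Coverage for a Fixed Function on Lattice, Sobol' and Halton Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a function in the reproducing kernel Hilbert space of a Matérn correlation function is observed without noise at $n$ points of $[0,1]^d$, and that a Gaussian process confidence interval is built with the maximum likelihood variance. Wang (2021) proved a worst-case lower bound $n^{1/2-1/p}$ for the $L_p$ norm of the error divided by the width. We study how far this can be improved for one fixed function. For isotropic and product Matérn correlations, and designs whose fill distance tends to zero, we prove that the worst asymptotic miscoverage equals the fraction of the domain on which the predictor can miss the optimal rate. Under Wang's conditions this fraction is zero. For product correlations with $d\ge2$, we show that every geometrically growing sequence of lattices, digital nets or Halton point sets admits a fixed function whose coverage rate tends to zero. On planar Fibonacci lattices, with Sobolev order $\nu>1$, the ratio can exceed any given $o(\sqrt n)$ sequence on almost the whole domain along a subsequence, which matches the known upper bound. Random Latin hypercubes almost surely give coverage rates tending to one for all functions in the space.

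## 1 Introduction

An expensive computer code is often replaced by a Gaussian process emulator fitted to a limited number of runs (Sacks et al., 1989). The correlation function is commonly a product of one-dimensional Matérn functions. The runs are placed at a space-filling design, such as a lattice, a Sobol' or Halton point set, a sparse grid (Plumlee, 2014) or a Latin hypercube (McKay et al., 1979). The emulator reports a confidence interval at every input. These intervals are judged by their *coverage rate*, the fraction of the input space on which they contain the truth, and this rate can be poor (Gramacy and Lee, 2012).

Wang (2021) studied the problem for a deterministic function in the reproducing kernel Hilbert space of the correlation function. His Theorem 3.1 concerns noiseless data, an isotropic Matérn correlation and fill distance of order $n^{-1/d}$. For $p>2$, it gives a lower bound of order $n^{1/2-1/p}$ for the supremum, over the unit ball, of the $L_p$ norm of the error divided by the width. Wang suggested that this can be improved, and he left the coverage rate aside as hard to analyze. The supremum is taken afresh for each $n$, so it includes functions that vanish on the design and produce intervals of width zero. A meaningful improvement should therefore concern a single function.

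For a fixed function in the space, Karvonen et al. (2020) bounded the same ratio by $O(\sqrt n)$, and their argument gives $o(\sqrt n)$ for space-filling designs. They noted that this does not produce a function for which the model is overconfident, and their experiments suggested that the bound is not tight. Later work treats the Brownian motion kernel (Naslidnyk et al., 2023), recalibration of the coverage rate (Pion and Vazquez, 2025) and the overconfidence of analytic kernels (Karvonen and Oates, 2026). We know of no earlier example of vanishing coverage for a fixed function in the space of a finitely smooth kernel on space-filling designs.

**Settings 1.1.** *The function $f$ does not depend on $n$ and lies in the reproducing kernel Hilbert space of the correlation function used in the model. It is observed without noise. The variance is estimated by maximum likelihood, and no nugget is added.*

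We first find the worst asymptotic coverage rate exactly. It is determined by the worst-case accuracy of the predictor and does not depend on the nominal level. We then show that, with a product correlation, the classical low-discrepancy designs lose all coverage for a suitable fixed function, and that the upper bound of Karvonen et al. cannot be improved. Section 2.4 lists the results with their assumptions.

The examples use functions that vanish on the design. For lattices we use the function of Byrenheid et al. (2017), and for sparse grids a function of a known type (see Dũng et al., 2018). For digital nets we start from the usual duality (Dick and Pillichshammer, 2010) and smooth the resulting step functions. A large error alone does not imply miscoverage, because a poor design also widens the interval. The main step, Lemma B.3, shows that the widening cannot compensate.

Section 2 gives the definitions. Section 3 treats general designs and Section 4 treats particular designs. Section 5 contains a closed-form example and Section 6 a discussion. The proofs are in the Appendix.

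## 2 Preliminaries

### 2.1 Gaussian process modeling and maximum likelihood estimation

Let $\Omega=[0,1]^d$. Let $\Psi$ be a stationary correlation function whose spectral density lies between two positive multiples of $1/w$, where $w$ satisfies one of the following conditions.

**Condition 2.1 (isotropic).** $w(\omega)=(1+\|\omega\|_2^2)^\nu$ with $\nu>d/2$.

**Condition 2.2 (product).** $w(\omega)=\prod_{j=1}^d(1+\omega_j^2)^\nu$ with $\nu>1/2$ and $d\ge2$.

The first is the condition of Wang (2021). Products of exponential, Matérn-3/2 and Matérn-5/2 correlations satisfy the second with $\nu=1,2,3$.

For a design $X_n=\{z_1,\dots,z_n\}\subset\Omega$, put $Y=(f(z_i))_i$, $r(x)=(\Psi(x-z_i))_i$ and $R=(\Psi(z_i-z_j))_{ij}$. The predictor, the power function and the estimated variance are
$$\hat f_n(x)=r(x)^TR^{-1}Y,\qquad P_n(x)^2=1-r(x)^TR^{-1}r(x),\qquad \hat\sigma_n^2=Y^TR^{-1}Y/n .$$
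The interval of level $1-\beta$ is $\hat f_n(x)\pm q\hat\sigma_nP_n(x)$, where $q$ is the $1-\beta/2$ quantile of $N(0,1)$.

### 2.2 Reproducing kernel Hilbert spaces and power functions

Let $\mathcal N$ be the reproducing kernel Hilbert space of $\Psi$ on $\Omega$, with norm $\|\cdot\|$. Let $\mathcal N_n$ be the subspace of functions vanishing on $X_n$, and let $\Pi_n$ be the orthogonal projection onto it. We use the standard identities (Wendland, 2004)
$$f-\hat f_n=\Pi_nf,\qquad n\hat\sigma_n^2=\|\hat f_n\|^2\le\|f\|^2,\tag{2.1}$$
$$P_n(x)=\|\Pi_n\Psi(\cdot-x)\|=\sup\{g(x):g\in\mathcal N_n,\ \|g\|\le1\}.\tag{2.2}$$

Let $\rho_1\ge\rho_2\ge\cdots$ be the numbers $w(k)^{-1/2}$, $k\in\mathbb Z^d$, in decreasing order. Then $\rho_m\asymp m^{-\nu/d}$ under Condition 2.1, and $\rho_m\asymp m^{-\nu}(\log 2m)^{\nu(d-1)}$ under Condition 2.2 (Dũng et al., 2018). In both cases
$$\sum_{j>m}\rho_j^2\lesssim m\rho_m^2,\qquad \rho_{\lceil cm\rceil}\asymp\rho_m\quad\text{for each fixed }c>0.\tag{2.3}$$
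The number $\rho_n$ is the optimal order of the worst-case $L_2$ error from $n$ function values (Dolbeault et al., 2023).

### 2.3 Coverage rate and optimality

The standardized error and the coverage rate are
$$T_nf(x)=\frac{|f(x)-\hat f_n(x)|}{\hat\sigma_nP_n(x)},\qquad \mathrm{CR}_n(f)=\mathrm{Vol}\{x\in\Omega:T_nf(x)\le q\},$$
with $0/0=0$. Wang's ratio of error to width is $T_nf/(2q)$.

A *sampling scheme* $\mathcal X$ is a sequence of designs $X_n$, not necessarily nested, where $n$ runs through an infinite set of integers. It is *space-filling* if the fill distance $h_n=\sup_{x\in\Omega}\min_i\|x-z_i\|_2$ tends to zero. It is *geometric* if the ratios of consecutive sample sizes are at least some $c>1$.

For a space-filling scheme, $\|\Pi_nf\|\to0$ (see Appendix B). For $f\ne0$, (2.1) and (2.2) then give the bound of Karvonen et al. (2020),
$$\sup_{x\in\Omega}T_nf(x)\le\sqrt n\,\|\Pi_nf\|/\|\hat f_n\|=o(\sqrt n).\tag{2.4}$$

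**Definition 2.1.** The *deficiency* of $\mathcal X$ is
$$\delta(\mathcal X)=\lim_{t\to\infty}\limsup_{n\to\infty}D_n(t),\qquad D_n(t)=\sup_{\|f\|\le1}\mathrm{Vol}\{|f-\hat f_n|>t\rho_n\}.$$

It is the fraction of the domain on which the error can be of larger order than the optimal rate. Its definition does not involve the confidence interval.

### 2.4 Summary of results

Under Settings 1.1 we show the following.

1. Under either condition, the worst asymptotic coverage rate of a space-filling scheme is $1-\delta(\mathcal X)$.
2. Under Condition 2.2, each geometric scheme in the table admits a fixed $f$ with $T_nf>n^\kappa$ on a set of volume tending to one.
3. Under Condition 2.2 with $d=2$ and $\nu>1$, the bound (2.4) is sharp on Fibonacci lattices.

| Design | Range of $\kappa>0$ |
|---|---|
| Any lattice | $\kappa<1/4$ |
| Good lattice | $\kappa<\min(\nu,1)/2$ |
| Digital net, including Sobol' points | $\kappa<1/(8\max(\nu,1))$ |
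| Halton points | $\kappa<1/(10\max(\nu,1))$ |

The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ are positive and independent of $n$.

## 3 When the sampling scheme is general

### 3.1 The worst coverage rate

**Theorem 3.1.** *Suppose that Condition 2.1 or 2.2 holds, that $\mathcal X$ is space-filling and that $\beta\in(0,1)$. Then every $f\in\mathcal N$ satisfies*
$$\liminf_{n\to\infty}\mathrm{CR}_n(f)\ge1-\delta(\mathcal X),$$
*and equality holds on a dense $G_\delta$ subset of $\mathcal N$.*

**Corollary 3.1.** *Under the same conditions, $\mathrm{CR}_n(f)\to1$ for all $f\in\mathcal N$ if and only if $\delta(\mathcal X)=0$. Moreover, $\liminf_n\mathrm{CR}_n(f)\ge1-\beta$ for all $f\in\mathcal N$ if and only if $\delta(\mathcal X)\le\beta$.*

For noisy data, Wang (2021) found a conflict between optimal prediction and reliability. Without noise, and in the sense of Corollary 3.1, they are the same property.

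The intuition is as follows. Suppose that $n$ points predict only as well as $m\ll n$ optimal points. Then the error can be about $P_n/\sqrt m$. The estimate $\hat\sigma_n^2$ still divides by $n$, so the width is about $P_n/\sqrt n$.

### 3.2 Isotropic correlation functions

Under Wang's conditions, no fixed function reaches the order in his lower bound.

**Proposition 3.1.** *Suppose that Condition 2.1 holds and $h_n\lesssim n^{-1/d}$. Then $\delta(\mathcal X)=0$, and $\|T_nf\|_{L_p(\Omega)}=o(n^{1/2-1/p})$ for every $f\in\mathcal N$ and $2\le p\le\infty$.*

An improvement on such designs thus requires a different correlation function. We now take the product form.

## 4 When the correlation function is a product

### 4.1 The unreliability on classical designs

We consider the following designs (Niederreiter, 1992).

- A *lattice* is a set $(\Lambda+\Delta)\cap[0,1)^d$, where $\Lambda\subset\mathbb R^d$ is a group containing $\mathbb Z^d$ with index $n$, and $\Delta\in\mathbb R^d$. Its dual is $\Lambda^\perp=\{h\in\mathbb Z^d:h^Tz\in\mathbb Z\text{ for all }z\in\Lambda\}$.
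- A *digital net* in a fixed prime base $b$ has $n=b^M$ distinct points indexed by $a\in\mathbb F_b^M$. The $j$th coordinate has base-$b$ digits $C_ja$ followed by zeros, where $C_j$ is an $M\times M$ matrix. Sobol' and Faure points are examples with invertible $C_j$.
- A *scrambled net* is obtained from a digital net with invertible $C_1,C_2$. We allow the nested uniform scrambling of Owen (1995) and the random linear scrambling with digital shift of Matoušek (1998), applied to all digits.
- The *Halton points* have as $j$th coordinates the radical inverses of $0,\dots,n-1$ in base $b_j$. The bases are fixed and pairwise coprime.

**Theorem 4.1.** *Suppose that Condition 2.2 holds and that $\mathcal X$ is geometric. Let $\bar\nu=\max(\nu,1)$ and $\kappa>0$, and assume one of the following.*

*(i) The designs are lattices and $\kappa<1/4$.*

*(ii) The designs are digital nets and $\kappa<1/(8\bar\nu)$.*

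*(iii) The designs are Halton point sets and $\kappa<1/(10\bar\nu)$.*

*Then there is $f\in\mathcal N$ such that*
$$\mathrm{Vol}\{T_nf>n^\kappa\}\to1.\tag{4.1}$$
*In particular, $\mathrm{CR}_n(f)\to0$ at every nominal level. Case (ii) also holds for almost every realization of a sequence of scrambled nets, with $f$ depending on the realization.*

By (4.1), every $L_p$ norm of $T_nf$ diverges polynomially, including for $p=2$.

In all three cases the cause is confounding. A function of $x_1$ agrees on the design with a function of $x_2$, and the norm of their difference is much smaller than $n^\nu$. As a by-product, for $\nu\ge1$ every predictor has worst-case $L_2$ error at least $n^{-\nu+1/4-o(1)}$ on digital nets, and at least $n^{-\nu+1/5-o(1)}$ on Halton points.

The *sparse grid* of level $L$ is the union of the grids $\prod_{j}\{0,2^{-a_j},\dots,1\}$ over all $a\in\mathbb N_0^d$ with $a_1+\dots+a_d=L$. It misses the optimal rate by only a logarithmic factor, but by Theorem 3.1 this is enough.

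**Proposition 4.1.** *Under Condition 2.2, sparse grids have $\delta(\mathcal X)=1$. Hence $\liminf_n\mathrm{CR}_n(f)=0$ on a dense $G_\delta$ subset of $\mathcal N$.*

### 4.2 The largest possible rate

Write $\langle h\rangle=\prod_j(1+h_j^2)^{1/2}$ and $Z=\min\{\langle h\rangle:0\ne h\in\Lambda^\perp\}$. Up to constants, $Z$ is the Zaremba index, a classical measure of the quality of a lattice. We call a sequence of lattices *good* if $Z=n^{1-o(1)}$. Such sequences exist in every dimension.

The Fibonacci lattice has $n=F_i$ points and is generated by $(1,F_{i-1})/F_i$, where $F_i$ is the $i$th Fibonacci number. It has $Z\asymp n$ (Niederreiter, 1992, Chapter 5). It also has $h_n\asymp n^{-1/2}$ (Dick et al., 2025), so it satisfies Wang's condition on the design.

**Theorem 4.2.** *Suppose that Condition 2.2 holds and that $\mathcal X$ is a geometric scheme of good lattices.*

*(i) For every $\kappa<\min(\nu,1)/2$, some $f\in\mathcal N$ satisfies (4.1).*

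*(ii) Let $\nu+1/2<\nu'<\nu+\min(\nu,1)$. Let $f$ be a sample path of a centered Gaussian process whose correlation function satisfies Condition 2.2 with $\nu'$ in place of $\nu$. Almost surely, $f\in\mathcal N$ and (4.1) holds for every $\kappa<(\nu+\min(\nu,1)-\nu')/2$.*

*(iii) Let $d=2$ and $\nu>1$, and let the designs be Fibonacci lattices. For every positive sequence $\varepsilon_n\to0$ there is $f\in\mathcal N$ with*
$$\limsup_{n\to\infty}\mathrm{Vol}\{T_nf>\varepsilon_n\sqrt n\}=1 .$$

Part (iii) shows that (2.4) cannot be improved, even if the supremum over $x$ is replaced by an $L_p$ norm or by the median. Part (ii) shows that the function need not be tailored to the design. A typical path of a somewhat smoother Matérn process already has vanishing coverage.

**Remark 4.1.** Theorems 4.1 and 4.2 remain true if the correlation lengths are chosen from a fixed compact subset of $(0,\infty)^d$ by any measurable rule based on the data. The norms of the spaces are then uniformly equivalent, and by (2.2) so are the power functions. Lemma B.4 uses only that the center depends on the data and that $\hat\sigma_nP_n\lesssim\|f\|P_n/\sqrt n$.

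### 4.3 Some reliable designs

The next result shows that the product correlation alone does not cause the failure. A random Latin hypercube has coordinates $(\pi_j(i)-U_{ij})/n$, where the $\pi_j$ are uniform permutations, the $U_{ij}$ are uniform on $[0,1]$, and all are independent.

**Proposition 4.2.** *Suppose that Condition 2.1 or 2.2 holds. Let each $X_n$ be an independent uniform sample or a random Latin hypercube. Almost surely, $\mathrm{CR}_n(f)\to1$ simultaneously for all $f\in\mathcal N$.*

## 5 A closed-form example

Take $\Psi(x)=\exp(-\sum_j|x_j|)$, the grid $\{0,h,\dots,1\}^d$ with $h=1/N$, and the constant function $f\equiv1$.

First let $d=1$, and let $t$ be the distance to the grid point on the left. The Markov property gives the interpolant $s$, the power function $p^2$ and the quadratic form:
$$1-s=\frac{2\sinh\frac t2\,\sinh\frac{h-t}2}{\cosh\frac h2},\qquad p^2=\frac{2\sinh t\,\sinh(h-t)}{\sinh h},\qquad Y^TR^{-1}Y=1+N\tanh\frac h2 .$$
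In dimension $d$ the matrix $R$ is a Kronecker power. Therefore $\hat f_n=\prod_js(x_j)$, $P_n^2=1-\prod_j(1-p(x_j)^2)$ and $n\hat\sigma_n^2\to(3/2)^d$.

Let $u_j$ be the fractional part of $Nx_j$, and put $V(x)=\sum_ju_j(1-u_j)$. Uniformly off the grid, $f-\hat f_n\sim h^2V/2$ and $P_n^2\sim2hV$. Hence
$$T_nf(x)^2=(1+o(1))\,\frac18\Big(\frac23\Big)^dN^{d-3}\,V(x).$$
For uniform $x$, the law of $V(x)$ does not depend on $N$ and has no atom at zero. So for $d\ge4$ the coverage rate of the constant function tends to zero. With an isotropic Matérn correlation on the same grids it tends to one, by Proposition 3.1 and Theorem 3.1.

## 6 Conclusions and discussion

For a fixed function, Wang's rate $n^{1/2-1/p}$ cannot be reached under his conditions. With a product correlation it can be raised as far as the general bound $o(\sqrt n)$, for every $p$, and the coverage rate can tend to zero. In both cases the worst coverage of a space-filling scheme is decided by its deficiency.

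Several questions remain. The results are asymptotic, and we do not claim that the exponents for digital nets and Halton points are sharp. For scrambled nets our function depends on the scrambling, so nothing is asserted about a function chosen before the scrambling is drawn. We also do not treat an estimated smoothness, an estimated nugget or unbounded correlation lengths.

# Appendix

## A Notation and standard facts

We write $\|\cdot\|_p$ for $L_p$ norms and $|a|=\sum_ja_j$ for multi-indices. For a 1-periodic function with Fourier coefficients $c_k$, put $\|g\|_{\rm per}^2=\sum_kw(k)|c_k|^2$.

Up to equivalence of norms, $\mathcal N$ is $H^\nu(\Omega)$ under Condition 2.1. Under Condition 2.2 it is the $d$-fold Hilbert tensor power of $H^\nu[0,1]$. The following properties of Sobolev spaces are standard and pass to tensor powers.

- **(A1)** Restriction of periodic functions to $\Omega$ satisfies $\|g\|\lesssim\|g\|_{\rm per}$.
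- **(A2)** A linear operator extends each $g\in\mathcal N$ to a 2-periodic function whose Fourier coefficients satisfy $\sum_kw(k)|c_k|^2\lesssim\|g\|^2$.
- **(A3)** If $\chi$ is a product of functions in $C_c^\infty(0,1)$, then $\|\chi g\|_{\rm per}\le C_\chi\|g\|$.

We order the real trigonometric basis by increasing $w$. The constant comes first and is followed by cosine–sine pairs.

## B Proof of Theorem 3.1

We begin with four lemmas, valid under either condition. Their constants do not depend on the design.

**Lemma B.1.** *For each $m\ge1$ there is a subspace $V_m\subset\mathcal N$ of dimension at most $m$ such that every $u\perp V_m$ satisfies $\|u\|_2\le C\rho_m\|u\|$ and $\|u\|_\infty\le C\sqrt m\,\rho_m\|u\|$.*

*Proof.* Let $c_j(u)$ be the $j$th real Fourier coefficient of the extension in (A2), so that $\sum_jc_j(u)^2/\rho_j^2\lesssim\|u\|^2$. Let $V_m$ be spanned by the Riesz representers of $c_1,\dots,c_m$. For $u\perp V_m$ we have $\|u\|_2^2\lesssim\sum_{j>m}c_j(u)^2$ and $\|u\|_\infty\lesssim\sum_{j>m}|c_j(u)|$. Now apply the Cauchy–Schwarz inequality and (2.3). ∎

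**Lemma B.2.** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that $\mathrm{Vol}\{P_n<c_\varepsilon\sqrt n\rho_n\}\le\varepsilon$ for every design of size $n$.*

*Proof.* Let $N$ be the least odd integer with $N\ge2n/\varepsilon$, and let $W$ be spanned by the first $N$ trigonometric functions of period one. Choose an $L_2$-orthonormal basis $v_1,\dots,v_N$ of $W$ such that $v_j\in\mathcal N_n$ for $j>n$. The sum $\sum_jv_j^2$ is the same for every orthonormal basis, so it equals $N$ everywhere.

By (A1), $\|v\|\lesssim\|v\|_2/\rho_N$ on $W$. Applying (2.2) to $\sum_{j>n}v_j(x)v_j$ gives
$$P_n(x)^2\gtrsim\rho_N^2\sum_{j>n}v_j(x)^2=\rho_N^2\Big(N-\sum_{j\le n}v_j(x)^2\Big).$$
By Markov's inequality, $\sum_{j\le n}v_j^2\le N/2$ outside a set of volume at most $2n/N\le\varepsilon$. The claim follows from (2.3). ∎

**Lemma B.3.** *Let $g\in\mathcal N_n$ with $\|g\|\le1$, and let $m\ge1$. There is a centered Gaussian element $G$ of $\mathcal N_n$ with $\mathbb E\|G\|^2\le2$ such that*
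$$\operatorname{Var}G(x)\ge cP_n(x)^2/m\qquad\text{whenever }|g(x)|\ge\rho_m .$$

*Proof.* By Lemma B.1 and the reproducing property, the distance from $\Psi(\cdot-x)$ to $V_m$ is at most $C\sqrt m\rho_m$. Since $\Pi_n$ is a contraction, the same bound holds for the distance from $\Pi_n\Psi(\cdot-x)$ to $\Pi_nV_m$.

Let $g_1,\dots,g_{m'}$, with $m'\le m$, be an orthonormal basis of $\Pi_nV_m$. We have $\langle\Pi_n\Psi(\cdot-x),g_j\rangle=g_j(x)$. Hence (2.2) gives
$$P_n(x)^2\le\sum_jg_j(x)^2+C^2m\rho_m^2 .$$
Take $G=\xi_0g+m^{-1/2}\sum_j\xi_jg_j$ with independent standard normal $\xi_j$. Then $\mathbb E\|G\|^2\le2$ and $\operatorname{Var}G(x)=g(x)^2+m^{-1}\sum_jg_j(x)^2$, which proves the claim. ∎

**Lemma B.4.** *Let $f$ be a random element of $\mathcal N$. For $\ell\ge1$, let $n_\ell$ be a sample size, $A_\ell\subset\Omega$ a measurable set, and $\mathcal F_\ell$ a $\sigma$-field that determines $f$ on $X_{n_\ell}$. Suppose that, for $x\in A_\ell$, the law of $f(x)$ given $\mathcal F_\ell$ is normal with standard deviation at least $s_\ell P_{n_\ell}(x)$. If the positive numbers $L_\ell$ and $s_\ell$ satisfy*
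$$\sum_\ell\frac{L_\ell}{s_\ell\sqrt{n_\ell}}<\infty,$$
*then $\mathrm{Vol}(A_\ell\cap\{T_{n_\ell}f\le L_\ell\})\to0$ almost surely.*

*Proof.* Fix an integer $B$ and $x\in A_\ell\setminus X_{n_\ell}$. If $\|f\|\le B$ and $T_{n_\ell}f(x)\le L_\ell$, then by (2.1) $f(x)$ lies within $BL_\ell P_{n_\ell}(x)/\sqrt{n_\ell}$ of $\hat f_{n_\ell}(x)$. This center is $\mathcal F_\ell$-measurable, so the event has probability at most $BL_\ell/(s_\ell\sqrt{n_\ell})$.

Integrate over $x$ and sum over $\ell$. The volumes are then almost surely summable on $\{\|f\|\le B\}$, and $B$ is arbitrary. ∎

We mostly apply Lemma B.4 to a randomized version of the gliding hump construction,
$$f=f_0+a\sum_{\ell\ge1}\ell^{-2}G_\ell.\tag{B.1}$$
Here $f_0\in\mathcal N$, $a>0$, and the $G_\ell\in\mathcal N_{n_\ell}$ are independent centered Gaussian elements with $\mathbb E\|G_\ell\|^2\le2$. The series converges in $\mathcal N$ almost surely, and $\mathbb E\|f-f_0\|\le3a$.

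Since $G_\ell$ vanishes on $X_{n_\ell}$, we may take $\mathcal F_\ell=\sigma(G_j:j\ne\ell)$. The conditional variance of $f(x)$ is then $a^2\ell^{-4}\operatorname{Var}G_\ell(x)$.

*Proof of the inequality in Theorem 3.1.* We may assume $f\ne0$. Since $P_n(x)^2\le2\min_i(1-\Psi(x-z_i))\to0$, the bounded sequence $\Pi_nf$ tends to zero pointwise, and therefore weakly. Thus $\|\Pi_nf\|^2=\langle\Pi_nf,f\rangle\to0$ and $\|\hat f_n\|\to\|f\|$.

If $\Pi_nf=0$, the coverage rate is one. Otherwise, suppose that $T_nf(x)>q$ and $P_n(x)\ge c_\varepsilon\sqrt n\rho_n$. By (2.1),
$$\frac{|\Pi_nf(x)|}{\|\Pi_nf\|}>t_n\rho_n,\qquad t_n=\frac{qc_\varepsilon\|\hat f_n\|}{\|\Pi_nf\|}\to\infty .$$
Lemma B.2 gives $1-\mathrm{CR}_n(f)\le\varepsilon+D_n(t_n)$. Since each $D_n$ is nonincreasing, $\limsup_nD_n(t_n)\le\delta(\mathcal X)$. Now let $\varepsilon\to0$.

*Proof of the equality.* Write $\delta=\delta(\mathcal X)$. By (2.3), $\tau_\ell=\sup_n\rho_{\lceil n/\ell^8\rceil}/\rho_n$ is finite. Since $\limsup_nD_n(\tau_\ell)\ge\delta$, there are increasing sizes $n_\ell\ge\ell^8$ and functions $g_\ell\in\mathcal N_{n_\ell}$ with $\|g_\ell\|\le1$ such that
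$$A_\ell=\{|g_\ell|>\tau_\ell\rho_{n_\ell}\}$$
has volume at least $\delta-1/\ell$.

Let $G_\ell$ be given by Lemma B.3 with $m=\lceil n_\ell/\ell^8\rceil$, and define $f$ by (B.1). Lemma B.4 applies with $L_\ell=q$ and $s_\ell\sqrt{n_\ell}\gtrsim a\ell^2$. Hence $\liminf_n\mathrm{CR}_n(f)\le1-\delta$ almost surely. As $f_0$ and $a$ are arbitrary, such functions are dense.

For fixed $n$ and $x$, the inequality $|f(x)-\hat f_n(x)|\le q\hat\sigma_nP_n(x)$ defines a closed subset of $\mathcal N$. By Fatou's lemma, $\mathrm{CR}_n$ is upper semicontinuous. The sets $\bigcup_{n\ge N}\{\mathrm{CR}_n<1-\delta+1/N\}$ are therefore open and dense. By Baire's theorem, their intersection is the required dense $G_\delta$ set. ∎

## C Proof of Proposition 3.1

Let $g\in\mathcal N_n$ with $\|g\|\le1$. For large $n$, the sampling inequality of Arcangéli et al. (2007) gives $\|g\|_2\lesssim h_n^\nu\lesssim n^{-\nu/d}$. Chebyshev's inequality then gives $D_n(t)\lesssim t^{-2}$, so $\delta(\mathcal X)=0$.

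Extend $g$ to $\mathbb R^d$ by an operator that is bounded on both $L_2$ and $H^\nu$. Let $\phi=\phi_0(n^{1/d}\,\cdot)$, where $\phi_0\in C_c^\infty$ and $\phi_0(0)=1$. The function $g\phi(\cdot-x)$ vanishes on $X_n$ and equals $g(x)$ at $x$. By (2.2), $g(x)^2/P_n(x)^2\lesssim\|g\phi(\cdot-x)\|_{H^\nu}^2$.

Integrate over $x$ and apply Plancherel's theorem, with $\mathcal F$ the Fourier transform. Since $w(\xi+\eta)\lesssim w(\xi)+w(\eta)$,
$$\int_\Omega\frac{g^2}{P_n^2}\lesssim\iint|\mathcal Fg(\xi)|^2|\mathcal F\phi(\eta)|^2w(\xi+\eta)\,d\xi\,d\eta\lesssim\|g\|_{H^\nu}^2\|\phi\|_2^2+\|g\|_2^2\|\phi\|_{H^\nu}^2\lesssim\frac1n .$$
Also $|g|\le P_n$ on $\Omega$, so $\|g/P_n\|_p\lesssim n^{-1/p}$ for $2\le p\le\infty$. For $f\neq0$ this gives
$$\|T_nf\|_p\lesssim n^{1/2-1/p}\|\Pi_nf\|/\|\hat f_n\|=o(n^{1/2-1/p}).$$
The case $f=0$ is trivial. ∎

## D Proof of Theorem 4.1

The first lemma reduces the theorem to finding one function for each design.

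**Lemma D.1.** *Suppose that Condition 2.2 holds, that $\mathcal X$ is geometric and that $0<\theta<1$. Let $g_n\in\mathcal N_n$ satisfy $\|g_n\|\le n^{\theta\nu+o(1)}$, and suppose that $|g_n|\ge n^{-o(1)}$ on sets of volume tending to one. Then for each $\kappa<(1-\theta)/2$, some $f\in\mathcal N$ satisfies (4.1).*

*Proof.* Choose $\theta<\theta'<1-2\kappa$ and put $m=\lceil n^{\theta'}\rceil$. Since $\rho_m=n^{-\theta'\nu+o(1)}$, we have $|g_n|/\|g_n\|\ge\rho_m$ on the given sets for large $n$.

List these sizes as $n_1<n_2<\cdots$, so that $\ell\lesssim\log n_\ell$. Lemma B.3 and (B.1) give $s_\ell\sqrt{n_\ell}\ge n_\ell^{(1-\theta')/2-o(1)}$. Lemma B.4 therefore applies with $L_\ell=n_\ell^\kappa$. ∎

The next lemma smooths a step function without changing its values on the design. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals one on $[-1/4,1/4]$.

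**Lemma D.2.** *Let $K$ divide $N$, with $N\ge4K$, and let $t_i\in[(i-1)/N,i/N)$ for $1\le i\le N$. For $1\le l<K$, let $\gamma_l/N$ be the distance between the two points $t_i$ on either side of $l/K$, and put $\Gamma=\sum_l\gamma_l^{-2}$. Let $u:[0,1)\to[-1,1]$ be constant on each interval $[l/K,(l+1)/K)$.*

*Then there is a smooth $\tilde u$ that equals $u$ at all $t_i$ and outside a set of measure at most $2K/N$, such that*
$$\|\tilde u\|_2^2\lesssim1+\Gamma/N,\qquad\|\tilde u^{(j)}\|_2^2\lesssim\Gamma N^{2j-1}\quad\text{for each fixed }j\ge1.$$

*Proof.* Near the jump $l/K$, use the variable $s=N(t-l/K)$. The only points $t_i$ with $s\in[-1,1)$ are at some $s_-\in[-1,0)$ and $s_+\in[0,1)$, and $\gamma=\gamma_l=s_+-s_-$. Fix a smooth $S_0$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. Put
$$S(s)=\begin{cases}S_0((s-s_-)/\gamma),&\gamma\ge1/4,\\ (1-\chi(s))S_0(s)+\chi(s)(s-s_-)/\gamma,&\gamma<1/4.\end{cases}$$
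Then $S$ is zero on $(-\infty,-1]\cup\{s_-\}$ and one on $\{s_+\}\cup[1,\infty)$. Moreover, $S$ and each of its derivatives are $O(1/\gamma)$.

Replace each jump of $u$ by the corresponding multiple of $S$. The changes occur on disjoint intervals of length $2/N$, and the bounds follow. ∎

We also need a norm estimate. Suppose that $\|F\|_2\lesssim1$ and $\|F^{(j)}\|_2^2\le n^{2j-\alpha+o(1)}$ for $1\le j\le\lfloor\nu\rfloor+1$, where $0<\alpha<1$. The interpolation inequality between consecutive integer orders gives
$$\|F\|_{H^\nu[0,1]}\le n^{\nu-\alpha\min(\nu,1)/2+o(1)}=n^{\theta\nu+o(1)},\qquad\frac{1-\theta}2=\frac{\alpha}{4\bar\nu}.\tag{D.1}$$
By the tensor structure, the same bound holds for the norm of $x\mapsto F(x_j)$ in $\mathcal N$.

**Case 1: lattices.** The dual lattice has index $n$ in $\mathbb Z^d$, and $(\lfloor\sqrt n\rfloor+1)^2>n$. By the pigeonhole principle, $\Lambda^\perp$ contains a nonzero vector $(h_1,h_2,0,\dots,0)$ with $|h_1|,|h_2|\le\sqrt n$. Following Byrenheid et al. (2017), put
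$$g_n(x)=\cos\big(2\pi h_1(x_1-\Delta_1)\big)-\cos\big(2\pi h_2(x_2-\Delta_2)\big).\tag{D.2}$$
This function vanishes on $X_n$, and $\|g_n\|\lesssim n^{\nu/2}$ by (A1).

For uniform $x$, the value $g_n(x)$ is distributed as $\cos U-\cos U'$ or as $\pm(1-\cos U)$, where $U,U'$ are independent uniform angles. Hence $\mathrm{Vol}\{|g_n|<\varepsilon\}\to0$ as $\varepsilon\to0$, uniformly in $n$. Lemma D.1 applies with $\theta=1/2$.

**Case 2: digital nets.** Let $s=\lceil\log M\rceil$, $J=\lceil(M+s)/2\rceil$ and $K=b^J=n^{1/2+o(1)}$. Let $e(t)\in\mathbb F_b^J$ be the vector of the first $J$ digits of $t$.

The first $J$ rows of $C_1$ and of $C_2$ are $2J$ vectors in $\mathbb F_b^M$, so they satisfy at least $s$ independent linear relations. Thus there are $s\times J$ matrices $B_1,B_2$ such that $(B_1,-B_2)$ has rank $s$ and
$$B_1e(x_1)=B_2e(x_2)\qquad\text{for all }x\in X_n.$$

Let $\iota$ be a bijection from $\mathbb F_b^s$ to $\{0,b^{-s},\dots,1-b^{-s}\}$, and put $u_j(t)=\iota(B_je(t))$. Then $u_1(x_1)=u_2(x_2)$ on $X_n$. For uniform $x$, the vector $B_1e(x_1)-B_2e(x_2)$ is uniform on $\mathbb F_b^s$. So $|u_1(x_1)-u_2(x_2)|\ge b^{-s}=n^{-o(1)}$ outside a set of volume $b^{-s}\to0$.

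All coordinates of the design are multiples of $1/n$. Apply Lemma D.2 with $N=n$ and $t_i=(i-1)/n$, so that $\Gamma\le K$. Put
$$g_n(x)=\tilde u_1(x_1)-\tilde u_2(x_2).$$
Then $g_n\in\mathcal N_n$, and the smoothing affects a set of volume at most $4K/n\to0$. The bound (D.1) holds with $\alpha=1/2$, and Lemma D.1 gives the claim.

**Case 3: scrambled nets.** Both scramblings have the following two properties in each coordinate.

(a) For every $J$, the first $J$ scrambled digits are a bijective function of the first $J$ original digits.

(b) Given the first $M$ scrambled digits of all points, the positions of any two points within their intervals of length $1/n$ are independent and uniform.

For nested scrambling, (b) holds because distinct points use distinct permutations beyond digit $M$. For linear scrambling, each later digit is a fresh uniformly random affine function of the first $M$ original digits. Such a function takes independent uniform values at two distinct arguments.

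By (a), we may compose $e$ with the inverse bijections in the definitions of $u_1$ and $u_2$. This preserves all the properties found in Case 2. Since $C_1,C_2$ are invertible, each of the first two coordinates of the design has exactly one value in each interval $[(i-1)/n,i/n)$. We use these values as the $t_i$ in Lemma D.2.

By (b), each $\gamma_l$ is a sum of two independent uniform variables. Hence $\mathbb E\gamma_l^{-2\lambda}<\infty$ for $0<\lambda<1$, and
$$\mathbb E\Gamma^\lambda\le\sum_l\mathbb E\gamma_l^{-2\lambda}\lesssim K.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely $\Gamma^\lambda\le M^2K$ for large $M$. Letting $\lambda\uparrow1$ along a sequence gives $\Gamma\le n^{1/2+o(1)}$ almost surely. The rest of Case 2 is unchanged.

**Case 4: Halton points.** For $j=1,2$, let $K_j$ and $N_j$ be the least powers of $b_j$ that are at least $n^{3/5}$ and $n$, respectively. Let $y_j(i)$ be the radical inverse of $i$ in base $b_j$. For $i<n$ these are distinct multiples of $1/N_j$. The interval $[l/K_j,(l+1)/K_j)$ containing $y_j(i)$ corresponds bijectively to $i\bmod K_j$.

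Choose integers $a_1,a_2$ with $a_1K_2-a_2K_1=1$. Let $u_j$ take the value $\cos(2\pi a_ji/K_j)$ on the interval corresponding to $i\bmod K_j$. Since $a_1/K_1-a_2/K_2=1/(K_1K_2)$, the differences $\eta_i=u_1(y_1(i))-u_2(y_2(i))$ satisfy
$$|\eta_i|\le2\pi n/(K_1K_2)\le2\pi n^{-1/5}\qquad(0\le i<n).$$

Smooth $u_j$ by Lemma D.2 on the grid of multiples of $1/N_j$, where $\Gamma\lesssim n^{3/5}$. Put
$$v(t)=\sum_{i<n}\eta_i\,\chi\big(2N_1(t-y_1(i))\big),\qquad g_n(x)=\tilde u_1(x_1)-v(x_1)-\tilde u_2(x_2).$$
The terms of $v$ have non-overlapping supports. Therefore $g_n\in\mathcal N_n$, $\|v\|_\infty\lesssim n^{-1/5}$ and $\|v^{(j)}\|_2^2\lesssim n^{2j-2/5}$. Thus (D.1) holds for all three terms of $g_n$ with $\alpha=2/5$.

Finally, $a_j$ is coprime to $K_j$. For uniform $x$, the variable $u_1(x_1)-u_2(x_2)$ therefore converges in law to $\cos U-\cos U'$, and so does $g_n(x)$. This limit has no atom, so $\mathrm{Vol}\{|g_n|\ge1/\log n\}\to1$. Lemma D.1 completes the proof. ∎

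The lower bounds for prediction stated in Section 4.1 follow because $\pm g_n/\|g_n\|$ produce the same data.

## E Proof of Proposition 4.1

The sparse grid is space-filling and has $n\asymp2^LL^{d-1}$ points, so $\rho_n\asymp2^{-\nu L}$. Put
$$g(x)=\sum_{|a|=L}\prod_{j=1}^d\big(1-\cos(2\pi2^{a_j}x_j)\big).$$
If $|a|=|a'|=L$, then $a_j\ge a_j'$ for some $j$. Hence every term vanishes on every grid in the union, and $g\in\mathcal N_n$.

Expand $g$ in the orthogonal functions $\prod_{j\in S}\cos(2\pi2^{a_j}x_j)$, where $S\subset\{1,\dots,d\}$ and $l=\sum_{j\in S}a_j\le L$. For $|S|<d$, the coefficient has modulus at most $(L-l+1)^{d-|S|-1}$. For $|S|=d$, it has modulus one if $l=L$ and is zero otherwise.

The mean of $g$ is of order $L^{d-1}$. Its variance under the uniform distribution and its norm satisfy
$$\operatorname{Var}g\lesssim\sum_{s=1}^{d-1}L^{s+2(d-s-1)}+L^{d-1}\lesssim L^{2d-3},$$
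$$\|g\|^2\lesssim L^{d-1}\sum_{l=0}^L(L-l+1)^{2d}2^{2\nu l}\lesssim L^{d-1}2^{2\nu L}.$$
By Chebyshev's inequality, $g/\|g\|\gtrsim L^{(d-1)/2}\rho_n$ outside a set of volume $O(1/L)$. Thus $\delta(\mathcal X)=1$, and Theorem 3.1 applies. ∎

## F Proof of Theorem 4.2

We bound the power function by an aliasing argument of a standard type (compare Zeng et al., 2009). Remove from each coset of $\Lambda^\perp$ in $\mathbb Z^d$ one element that minimizes $\langle k\rangle$. Call the remaining set $\mathcal A$, and put $\Sigma_s=\sum_{k\in\mathcal A}\langle k\rangle^{-2s}$.

**Lemma F.1.** *There is a finite measurable function $C(x)$ on $(0,1)^d$, independent of the lattice, such that $P_n(x)^2\le C(x)\Sigma_\nu$.*

*Proof.* Let $g$ be periodic with $\|g\|_{\rm per}<\infty$, and suppose that it vanishes on $\Lambda+\Delta$. After a translation we may take $\Delta=0$. Averaging $g(z)e^{-2\pi ik^Tz}$ over the lattice points gives $\sum_{h\in\Lambda^\perp}c_{k+h}=0$ for every $k$.

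In each coset, the removed coefficient is therefore at most the sum of the moduli of the others. Hence
$$\|g\|_\infty\le2\sum_{k\in\mathcal A}|c_k|\le2\Sigma_\nu^{1/2}\|g\|_{\rm per}.$$
Now let $g\in\mathcal N_n$ and $x\in[1/i,1-1/i]^d$. Multiply $g$ by a fixed cutoff equal to one on that cube, and use (A3) and (2.2). ∎

**Lemma F.2.** *For good lattices, $\Sigma_\nu\le n^{1-\nu-\min(\nu,1)+o(1)}$. For $d=2$ and $\nu>1$, every lattice satisfies $\Sigma_\nu\lesssim Z^{-\nu}$.*

*Proof.* Each $k\in\mathcal A$ has $\langle k+h\rangle\le\langle k\rangle$ for some nonzero $h\in\Lambda^\perp$. Therefore
$$\Sigma_s\le\sum_{0\ne h\in\Lambda^\perp}E_s(h),\qquad E_s(h)=\sum_{k\in\mathbb Z^d}\min\big(\langle k\rangle^{-2s},\langle k+h\rangle^{-2s}\big).$$
For $s>1$ and $h\in\mathbb Z$ we have
$$\sum_{k\in\mathbb Z}\langle k\rangle^{-s}\langle k+h\rangle^{-s}\lesssim\langle h\rangle^{-s},\tag{F.1}$$
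because one of $|k|$ and $|k+h|$ is at least $|h|/2$. Bounding the minimum by the geometric mean gives $E_s(h)\lesssim\langle h\rangle^{-s}$.

Next we count dual vectors. For $a\in\mathbb N_0^d$, let $Q_a=\{h\in\mathbb Z^d:\lfloor2^{a_j-1}\rfloor\le|h_j|<2^{a_j}\text{ for all }j\}$. On $Q_a$ we have $2^{|a|}\lesssim\langle h\rangle\le2^{|a|}$. So $Q_a$ contains no nonzero dual vector if $2^{|a|}<Z$.

Otherwise, choose $a'\le a$ with $Z/2\le2^{|a'|}<Z$. A box with $2^{a_j'}$ consecutive integers in direction $j$ contains at most one dual vector, by the definition of $Z$. Hence $Q_a$ contains $O(2^{|a|}/Z)$ dual vectors. For $s>1$ this gives
$$\Sigma_s\lesssim Z^{-1}\sum_{2^{|a|}\ge Z}2^{(1-s)|a|}\lesssim Z^{-s}(\log2Z)^{d-1}.$$
This proves the first claim when $\nu>1$. When $\nu\le1<s$,
$$\Sigma_\nu\le\sum_{\langle k\rangle>n}\langle k\rangle^{-2\nu}+n^{2(s-\nu)}\Sigma_s\le n^{1-2\nu+o(1)}+n^{s-2\nu+o(1)},$$
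and we let $s\downarrow1$.

For the second claim, fix $0<\varepsilon<\nu-1$ and suppose that $|h_1|\ge|h_2|$. By the symmetry $k\mapsto-k-h$, we may restrict the sum $E_\nu(h)$ to $|k_1|\ge|h_1|/2$ at the cost of a factor two. Bound the minimum by $\langle k\rangle^{-\nu-\varepsilon}\langle k+h\rangle^{-\nu+\varepsilon}$.

The sum over $k_1$ is then $O(\langle h_1\rangle^{-\nu-\varepsilon})$. By (F.1), the sum over $k_2$ is $O(\langle h_2\rangle^{-\nu+\varepsilon})$. The case $|h_2|\ge|h_1|$ is symmetric. Consequently
$$\Sigma_\nu\lesssim Z^{-1}\sum_{2^{a_1+a_2}\ge Z}2^{(1-\nu)(a_1+a_2)}\,2^{-\varepsilon|a_1-a_2|}\lesssim Z^{-\nu}.\qquad∎$$

Now let $g_n$ be as in (D.2).

*Proof of (i).* The sets $\{x:C(x)\le\log n,\ |g_n(x)|\ge1/\log n\}$ have volume tending to one. On these sets, Lemmas F.1 and F.2 give
$$\sqrt n\,|g_n(x)|/P_n(x)\ge n^{(\nu+\min(\nu,1))/2-o(1)}.\tag{F.2}$$
List the sample sizes as $n_\ell$. Use (B.1) with $G_\ell=\xi_\ell g_{n_\ell}/\|g_{n_\ell}\|$, where the $\xi_\ell$ are independent standard normal variables. Since $\|g_n\|\lesssim n^{\nu/2}$, we obtain $s_\ell\sqrt{n_\ell}\ge n_\ell^{\min(\nu,1)/2-o(1)}$. Apply Lemma B.4 with $L_\ell=n_\ell^\kappa$.

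*Proof of (ii).* The embedding $H^{\nu'}[0,1]\to H^\nu[0,1]$ is Hilbert–Schmidt because $\nu'-\nu>1/2$, and so is its tensor power. The expansion of the process in an orthonormal basis of its own reproducing kernel Hilbert space therefore converges in $\mathcal N$ almost surely.

Given the values on $X_n$, the value $f(x)$ is normal. By (2.2) and (A1) for the smoother correlation function, its standard deviation is at least $c|g_n(x)|n^{-\nu'/2}$. By (F.2), Lemma B.4 applies with $s_\ell\sqrt{n_\ell}\ge n_\ell^{(\nu+\min(\nu,1)-\nu')/2-o(1)}$ and $L_\ell=n_\ell^\kappa$. It suffices to treat countably many $\kappa$.

*Proof of (iii).* Here $\Sigma_\nu\lesssim n^{-\nu}$. Choose increasing sizes $n_\ell$ with $\varepsilon_{n_\ell}\le\ell^{-5}$. The sets $A_\ell=\{x:C(x)\le\ell,\ |g_{n_\ell}(x)|\ge1/\ell\}$ have volume tending to one, and on them
$$|g_{n_\ell}|/\|g_{n_\ell}\|\gtrsim\ell^{-3/2}P_{n_\ell}.$$
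With $G_\ell$ as in (i), we can take $s_\ell\asymp\ell^{-7/2}$. Put $L_\ell=\varepsilon_{n_\ell}\sqrt{n_\ell}$. The series in Lemma B.4 is then at most a multiple of $\sum_\ell\ell^{-3/2}$, and the claim follows. ∎

## G Proof of Proposition 4.2

We show that $\delta(\mathcal X)=0$ almost surely. The splitting into a finite-dimensional part and a tail follows Krieg and Ullrich (2021).

Fix $\varepsilon\in(0,1)$. For large $n$, put
$$N=\lfloor\varepsilon^2n/(4d)\rfloor,\qquad m=\lceil\varepsilon^2N\rceil,\qquad\tau=\rho_m/\varepsilon.$$
First let $z_1,\dots,z_N$ be independent and uniform. With $V_m$ as in Lemma B.1, define
$$W_1=\sup_{v\in V_m}\Big(\mathrm{Vol}\{|v|>\tau\}-\frac1N\sum_i\mathbf 1\{|v(z_i)|>\tau\}\Big),$$
$$W_2=\sup_{u\perp V_m,\ \|u\|\le1}\frac1N\sum_i\min(|u(z_i)|/\tau,1).$$
The constants $C$ below do not depend on $\varepsilon$.

The sets $\{v>\tau\}$, $v\in V_m$, form a class of VC dimension at most $m+1$. The VC inequality (Vershynin, 2018, Section 8.3) gives $\mathbb EW_1\le C\sqrt{(m+1)/N}\le C\varepsilon$.

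By Lemma B.1, point evaluations on $V_m^\perp$ have norm at most $C\sqrt m\rho_m$. The Rademacher average of the unit ball of $V_m^\perp$ is thus at most $C\sqrt{m/N}\rho_m$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb EW_2\le C\rho_m/\tau+C\sqrt{m/N}\,\rho_m/\tau\le C\varepsilon.$$
Changing one point changes $W_1+W_2$ by at most $2/N$. By the bounded differences inequality,
$$\mathbb P(W_1+W_2>C\varepsilon)\le e^{-\varepsilon^2N/2}.$$

The first $N$ points of a random Latin hypercube have joint density at most
$$\prod_{i<N}(1-i/n)^{-d}\le e^{dN^2/n}\le e^{\varepsilon^2N/4}.$$
For both designs the failure probability is therefore at most $e^{-\varepsilon^2N/4}$, which is summable in $n$. So almost surely $W_1+W_2\le C\varepsilon$ for all large $n$.

Let $g\in\mathcal N_n$ with $\|g\|\le1$, and write $g=v+u$ with $v\in V_m$ and $u\perp V_m$. Since $v(z_i)=-u(z_i)$,
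$$\mathrm{Vol}\{|g|>2\tau\}\le\mathrm{Vol}\{|v|>\tau\}+\mathrm{Vol}\{|u|>\tau\}\le W_1+W_2+C\varepsilon^2.$$
By (2.3), $\tau/\rho_n$ is bounded for fixed $\varepsilon$. Hence $\delta(\mathcal X)\le C\varepsilon$ almost surely. Letting $\varepsilon\to0$ along a sequence gives $\delta(\mathcal X)=0$.

Finally, $\delta(\mathcal X)=0$ forces $h_n\to0$. Otherwise, along a subsequence, $\Omega$ would contain empty balls of a fixed radius, and translates of one bump function would give $\delta(\mathcal X)>0$. Theorem 3.1 now proves the proposition. ∎
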